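# Tractable Noise Models for Inverse Learning in Strongly Monotone Games: A Black-Box Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse game theory infers utilities from observed equilibria, but recorded actions are perturbed, clipped to capacity limits, or rounded. Standard convex losses can be inconsistent on such data, while the standard consistent estimator is nonconvex. We determine for which kinds of noise an efficient and accurate learner exists. We consider strongly monotone games with utilities linear in an unknown parameter, a fixed action set, and noise that is independent across players. First, when the utility features are accessed through value, gradient or best-response queries, polynomially many observations and queries suffice if and only if one noisy action can be turned into an estimate with bias $\delta$ and variance polynomial in $1/\delta$. For finite observation alphabets, the barrier persists for explicit features under a standard cryptographic assumption. Second, we give a first-order algorithm that nearly matches the lower bound in games with many players. Third, we treat Gaussian noise projected onto an interval. In terms of the conditioning $\kappa$, the worst-case cost of constant accuracy is polynomial if the noise level is known, $\kappa^{\Theta(\log\log\kappa)}$ if it varies across players and signals within a known positive range, and $\exp(\Omega(\kappa^{2/3}))$ if only an upper bound on it is known. All three cases are statistically easy.

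## I. Introduction

Forecasts and incentive schemes for markets and networks rely on utility models that have to be fitted to observed play. This is usually done by minimizing a convex residual, such as the variational inequality loss [2], the suboptimality loss [3], or a stationarity residual [4]. Feik, Pinson and Paccagnan [1] recently extended the suboptimality loss to games. They found it much more accurate than the variational inequality loss on Cournot equilibria that were perturbed by Gaussian noise and projected back onto the feasible set. Their bounds concern the distance to the noisy profile. They leave open whether the true equilibrium can be learned efficiently from such data.

Existing theory does not settle this. Aswani, Shen and Siddiq [5] showed that the variational inequality and KKT losses are inconsistent under mean-zero noise. Their consistent alternative is NP-hard in general, and is computed by enumeration or by nonparametric smoothing. Li et al. [6] give a convex method for linear objectives, also under mean-zero noise. However, *feasible observations are typically not mean-zero*: if a firm produces nothing and its recorded output is nonnegative, any noise biases the record upwards. Regression with censored or truncated responses is well studied [7], [8], but there the latent response is linear in the parameter, which an equilibrium is not.

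In this paper we do not propose another loss. We ask which noise models admit any efficient learner. A classical remedy for biased data is to replace each observation by an unbiased synthetic response [9], [10]. This looks wasteful here, since it ignores that the equilibrium is a deterministic function of the signal. Our main finding is that, in the worst case, an efficient learner can do essentially nothing else. We make three contributions, all for strongly monotone games that are linear in the parameter and observed through player-wise independent noise.

> **C1.** We attach to each noise model a *debiasing cost* $V(\delta)$. We prove that learning with polynomially many observations and queries is possible if and only if $V(\delta)$ is polynomial in $1/\delta$. The lower bound is unconditional and holds already for potential games. For finite observation alphabets, we extend it to explicit features, assuming that learning parity with noise is hard.

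> **C2.** We give a projected-gradient learner that needs only gradient play. For constant accuracy in games with $P\ge\kappa^2$ players, its sample size matches the lower bound, up to logarithmic factors in front of and inside $V$.

> **C3.** We evaluate the criterion for projected Gaussian noise, the type used in [1]. On an interval, the cost of learning is polynomial, barely superpolynomial, or at least $\exp(\Omega(\kappa^{2/3}))$, depending on what is known about the noise level.

The lower bound draws on two earlier ideas. One is the duality between estimating a linear functional and testing two mixtures [11]–[13]. The other is the use of cryptography to separate sample complexity from efficient sample complexity [14], here through messages that depend on their own key [15], [16]. The new ingredient is a strongly convex game that links the two for an arbitrary noise model.

## II. Debiasing Cost of a Noise Model

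### A. Inverse Game Setup

There are $P$ players. Each picks an action in a compact convex set $A\subset\mathbb R^k$ that has diameter one and contains the origin. We write $\mathcal X=A^P$. As in [1], a signal $s$ describes the environment, and
$$U_i(x,s;\theta)=\theta^\top\varphi_i(x,s),\qquad \theta\in\mathbb R^p .$$
The pseudo-gradient $F(\theta;x,s)$ has blocks $-\nabla_{x_i}U_i=\Phi_i(x,s)\theta$, where $\Phi_i(x,s)\in\mathbb R^{k\times p}$. Norms are Euclidean or spectral, $\Pi$ denotes Euclidean projection, and all maps are measurable.

**Assumption 1 (Conditioning $\kappa\ge1$).** The true parameter satisfies $\|\theta^\star\|\le1$. Each $\Phi_i$ is continuous in $x$ with $\|\Phi_i\|\le1$. For every $s$, the map $F(\theta^\star;\cdot,s)$ is $1/\kappa$-strongly monotone on $\mathcal X$.

The two unit bounds are normalizations. For each signal the true game has a unique Nash equilibrium $z(s)$, the solution of its variational inequality. Adding that inequality to strong monotonicity gives
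$$F(\theta^\star;x,s)^\top(x-z(s))\ge\|x-z(s)\|^2/\kappa\qquad\forall x\in\mathcal X. \tag{1}$$

**Definition 1 (Noise model).** A noise model $\mathcal N$ is a set of pairs $(a,Q)$, where $a\in A$ and $Q$ is a probability law on an observation space $\mathcal Y$. Every $a\in A$ occurs in some pair, and all the laws have densities with respect to a common $\sigma$-finite measure.

A pair $(a,Q)$ says that $Q$ is a possible law for the record of action $a$. Several laws for the same action express that the noise is only partly known.

**Assumption 2 (Data).** The observations $(s^j,\hat x^j)$, $j=1,\dots,N$, are i.i.d., and the law of the signal is arbitrary. Given the signal $s$, the records $\hat x_1,\dots,\hat x_P\in\mathcal Y$ are independent, with unknown laws $Q_i(s)$ such that $(z_i(s),Q_i(s))\in\mathcal N$.

An *instance* consists of features, a parameter, a signal law and noise laws satisfying Assumptions 1 and 2. A *learner* is a randomized procedure that knows $\mathcal N,\kappa,P,p$. It receives the data and a fresh signal $s^0$, and outputs $x\in\mathcal X$. Its error is the predictability loss per player, measured against the true equilibrium:
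$$\mathrm{err}=\mathbb E\|x-z(s^0)\|^2/P .$$

The learner reaches the features through *queries*. A query returns either all $\varphi_i(x,s)$ and $\Phi_i(x,s)$ at a chosen $(x,s)$, or one player's best response at a chosen $(x_{-i},s,\theta)$, with ties broken lexicographically. This includes the access used by the mirror descent method of [1].

### B. Measuring the Cost of Debiasing

For a function $h:\mathcal Y\to\mathbb R^k$, write $\mathrm{Var}_Qh=\mathbb E_Q\|h-\mathbb E_Qh\|^2$.

**Definition 2 (Debiasing cost).** For $\delta\ge0$,
$$V(\delta)=\inf_h\Big\{\sup_{(a,Q)\in\mathcal N}\mathrm{Var}_Qh\ :\ \sup_{(a,Q)\in\mathcal N}\|\mathbb E_Qh-a\|\le\delta\Big\},$$
with $\inf\emptyset=\infty$.

This quantity involves one record of one action, and no game. It is bounded for additive mean-zero noise of bounded variance. It can also be bounded for biased noise. If Laplace noise of known scale $\lambda$ is projected onto $[0,1]$, then replacing the records $0$ and $1$ by $-\lambda$ and $1+\lambda$ removes the bias exactly. On the other hand, $V(\delta)$ can be infinite even when the law of the record determines the action, as Section IV shows.

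### C. Relation to Efficient Learning

Our main result bounds the sample size from both sides in terms of $V$.

**Theorem 1 (Sample size of efficient learners).** Let $\mathcal N$ be any noise model.

(i) Let $\varepsilon\in(0,1]$. If
$$N\ \ge\ \frac{60\kappa^2}{\varepsilon}+\frac{144\kappa^2}{\varepsilon^2P}\,V\Big(\frac{\varepsilon}{36\kappa}\Big),$$
then some learner with at most $2N^3$ queries has $\mathrm{err}\le\varepsilon$ on every instance.

(ii) Let $n\ge1$ be an integer, let $\kappa\ge2$, and let $P\ge\kappa^2$ be a multiple of $n$. Put $\bar\delta=1280\sqrt k\,n^{3/2}/\kappa$. Suppose that a learner with $1\le N\le2^n$ observations and at most $2^n/200$ queries has $\mathrm{err}\le1/12$ on every instance with $p\le\kappa^2$. Then
$$N\ \ge\ \max\Big\{\frac{\kappa^2}{16},\ \frac{V(\bar\delta)}{10^4\,\bar\delta^2P}\Big\}.$$

*Proof.* See Appendix. ∎

Here $n$ is essentially the logarithm of the learner's budget. For constant accuracy and $P\ge\kappa^2$, both bounds therefore have the form $\kappa^2\big(1+V(1/\kappa)/P\big)$, up to logarithmic factors in front of and inside $V$.

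Call $\mathcal N$ *tractable* if, for all $\kappa,P,p,\varepsilon$, some learner reaches error $\varepsilon$ on every instance with $\mathrm{poly}(\kappa,P,p,1/\varepsilon)$ observations and queries.

**Corollary 1 (Characterization).** A noise model is tractable if and only if $V(\delta)\le\delta^{-O(1)}$ as $\delta\to0$.

*Proof.* Sufficiency is Theorem 1(i). For necessity, take a small $\delta$ and put $n=\lceil\log^2(1/\delta)\rceil$, $\kappa=1280\sqrt k\,n^{3/2}/\delta$ and $P=n\lceil\kappa^2\rceil$. The budget of a polynomial learner for error $1/12$ is then $\delta^{-O(1)}\le2^n/200$. Theorem 1(ii) gives $V(\delta)\le10^4\delta^2NP\le\delta^{-O(1)}$. ∎

The idea of the lower bound is as follows. If debiasing is costly, there are two distributions of actions with different means whose records look alike. We encode each bit of $\theta^\star$ in which of the two distributions a group of players follows. The game reads the bits from the group averages, and uses them as a key to look up the individual actions. Since averaging is linear, this lookup is compatible with strong convexity. A learner without the key sees only the mixtures, and these do not reveal the key.

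In these games all players share one strongly concave utility, and only its linear term is unknown. The bound therefore also holds for single-agent inverse optimization with value and gradient queries.

The barrier is not specific to black-box access.

**Assumption 3 (Key-dependent security).** There is a polynomial-time symmetric encryption scheme with a uniform key $b\in\{0,1\}^n$, negligible decryption error, and the following property. No polynomial-size circuit can distinguish, with non-negligible advantage, between an oracle that encrypts $f(b)$ for affine maps $f$ over $\mathbb F_2$ of the circuit's choice and an oracle that encrypts zeros.

Such a scheme exists if learning parity with noise is hard for polynomial-size circuits [16].

**Theorem 2 (Explicit features).** Let $\mathcal Y$ be finite, and suppose that no $h$ satisfies $\mathbb E_Qh=a$ for all $(a,Q)\in\mathcal N$. Under Assumption 3, there is a sequence of feature maps with $\kappa,P,p\le\mathrm{poly}(n)$, computable to any polynomial number of bits by polynomial-size circuits, with the following property. For all large $n$, any given polynomial-size learner has $\mathrm{err}>1/12$ on some instance with these features.

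*Proof.* See Appendix. ∎

If an unbiased $h$ does exist on a finite alphabet, it is bounded, and the algorithm of the next section applies.

## III. Projected Descent via Debiased Records

We state the algorithm for a debiaser $\psi(y,u)$ that may also use a forecast $u\in A$ of the action. The choice $\psi(y,u)=h(y)$ suffices for Theorem 1. The extra freedom improves the rate in Section IV.

---
**Algorithm 1.** Input: debiaser $\psi$ and stepsize $\alpha$.

*Forecast$(\theta,s)$:* starting from $x_1=0$, iterate $x_{\tau+1}=\Pi_{\mathcal X}\big(x_\tau-F(\theta;x_\tau,s)/N\big)$. Return one of $x_1,\dots,x_{N^2}$ uniformly at random.

1. Set $\theta_1=0$. For $j=1,\dots,N$:
   - draw $x^j=$ Forecast$(\theta_j,s^j)$;
   - form $g_j=\frac1P\sum_i\Phi_i(x^j,s^j)^\top\big(\psi(\hat x^j_i,x^j_i)-x^j_i\big)$;
   - let $\theta_{j+1}$ be the projection of $\theta_j-\alpha g_j$ onto the unit ball.
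2. Draw $J$ uniformly from $\{1,\dots,N\}$ and output Forecast$(\theta_J,s^0)$.
---

The update is of the perceptron type used for generalized linear models [17] and for online inverse linear optimization [18]. Pairing an outer online learner with an inner no-regret loop follows Farina and Perdomo [19]. The difference from [1] is that the features are evaluated at the forecast and never at the record. The debiased record therefore enters linearly.

**Proposition 1 (Error of Algorithm 1).** Let $\delta\in[0,1]$ and $v>0$. Suppose that, for all $(a,Q)\in\mathcal N$ and $u\in A$,
$$\|\mathbb E_Q\psi(\cdot,u)-a\|\le\delta+\frac{\|u-a\|^2}{4\kappa},\qquad \mathrm{Var}_Q\,\psi(\cdot,u)\le v .$$
Take $\alpha=\min\{1/(8\kappa),\sqrt{P/(Nv)}\}$. Then, on every instance,
$$\mathrm{err}\ \le\ 12\kappa\delta+4\kappa\sqrt{\frac v{NP}}+\frac{20\kappa^2}N .$$

*Proof.* Projected steps $y_{\tau+1}=\Pi(y_\tau-\alpha g_\tau)$ onto a closed convex set satisfy, for arbitrary vectors $g_\tau$ and every $y$ in the set [20],
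$$\sum_\tau g_\tau^\top(y_\tau-y)\le\frac{\|y_1-y\|^2}{2\alpha}+\frac\alpha2\sum_\tau\|g_\tau\|^2. \tag{2}$$
Put $z^j=z(s^j)$ and $e_j=\|x^j-z^j\|^2/P\le1$. In the inner loop, the squared diameter and the squared gradients are at most $P$. Hence (2) gives
$$\mathbb E\,F(\theta_j;x^j,s^j)^\top(x^j-z^j)/P\le1/N. \tag{3}$$

Condition on the past, on $s^j$ and on $x^j$. The debiased records are then independent. Their means are $z_i^j+\beta_i$, where $\frac1P\sum_i\|\beta_i\|\le\delta+e_j/(4\kappa)$. Since $\|\Phi_i(\theta_j-\theta^\star)\|\le2$, inequalities (1) and (3) give
$$\mathbb E\,g_j^\top(\theta_j-\theta^\star)\ge\frac{\mathbb Ee_j}{2\kappa}-2\delta-\frac1N .$$
The conditional mean of $g_j$ has norm at most $\frac54\sqrt{e_j}+\delta$, and its conditional variance is at most $v/P$. So $\mathbb E\|g_j\|^2\le4\mathbb Ee_j+2\delta^2+v/P$.

As $\theta_j$ is independent of $s^j$, we have $\mathrm{err}=\frac1N\sum_j\mathbb Ee_j$. Applying (2) to the outer loop yields
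$$\Big(\frac1{2\kappa}-2\alpha\Big)\mathrm{err}\le\frac1{2\alpha N}+\frac{\alpha v}{2P}+\alpha\delta^2+2\delta+\frac1N\le3\delta+\sqrt{\frac v{NP}}+\frac{5\kappa}N .$$
The coefficient on the left is at least $1/(4\kappa)$. ∎

The same proof yields a fitted game. Suppose that $\theta^\star$ lies in a known closed convex subset $\Theta$ of the unit ball, all of whose games are strongly monotone. Start from $\Pi_\Theta(0)$, project onto $\Theta$, and use exact equilibria as forecasts. The bound then holds for the equilibrium of the game $\theta_J$.

## IV. Case Study: Projected Gaussian Noise

### A. Setup and Results

Let $A$ have nonempty interior and let $\Sigma\subset(0,\infty)$. The model $\mathcal N_\Sigma$ consists of the laws of
$$\hat x_i=\Pi_A(a+\sigma\gamma),\qquad a\in A,\quad\sigma\in\Sigma,$$
where $\gamma$ is a standard Gaussian vector. The level $\sigma\in\Sigma$ may thus depend on the player and on the signal in an unknown way. Constants in this section depend only on $A$ and $\Sigma$.

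**Theorem 3 (Cost of undoing a projection).** As $\delta\to0$:

(a) If $\Sigma=\{\sigma\}$, then $V(\delta)\le\delta^{-2k-o(1)}$.

(b) If $\Sigma=[\sigma_0,\sigma_1]$ with $0<\sigma_0<\sigma_1$, then $V(\delta)\le\delta^{-O(\log\log(1/\delta))}$. For $A=[0,1]$, also $V(\delta)\ge\delta^{-\Omega(\log\log(1/\delta))}$.

(c) If $\Sigma=(0,\sigma_1]$ and $A=[0,1]$, then $V(\delta)=\infty$ whenever $4\delta<\mathbb E\,\Pi_A(\sigma_1\gamma)$.

*Proof.* See Appendix. ∎

The debiasers in (a) and (b) are explicit, and are built from polynomials of degree $O(\log(1/\delta))$. They extrapolate the density of the record from the interior of $A$. Polynomial extrapolation of a truncated density is used for a different purpose in [21].

**Corollary 2 (Three regimes).**

(a) If $\Sigma=\{\sigma\}$, then Algorithm 1 with a suitable debiaser attains
$$\mathrm{err}\le C\kappa^{k+1+o(1)}/\sqrt{NP}+20\kappa^2/N ,$$
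where $o(1)\to0$ as $\kappa\to\infty$.

Now let $A=[0,1]$. Let $B(\kappa)$ be the least total number of observations and queries that gives error $1/12$ on all instances with $P,p\le2\kappa^2$.

(b) If $\Sigma=[\sigma_0,\sigma_1]$ with $0<\sigma_0<\sigma_1$, then $B(\kappa)=\kappa^{\Theta(\log\log\kappa)}$.

(c) If $\Sigma=(0,\sigma_1]$, then $B(\kappa)\ge\exp(\Omega(\kappa^{2/3}))$.

*Proof.* See Appendix. ∎

These lower bounds are not due to a lack of information, as Powell's median estimator [7] shows.

**Proposition 2 (Unlimited computation).** Let $A=[0,1]$ and $\Sigma\subseteq(0,\sigma_1]$. A learner with unrestricted access to the features attains $\mathrm{err}\le C\sqrt{p\log(3\kappa N)/N}$.

*Proof.* Let $\Theta$ be the set of parameters that satisfy Assumption 1, and let $z_\theta$ denote their equilibria. Adding the two variational inequalities gives $\|z_\theta-z_{\theta'}\|\le\kappa\sqrt P\|\theta-\theta'\|$. So the loss $\|z_\theta(s)-\hat x\|_1/P\in[0,1]$ is $\kappa$-Lipschitz in $\theta$.

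Minimize its empirical mean over a $1/(\kappa N)$-net of $\Theta$ of size at most $(3\kappa N)^p$. By Hoeffding's inequality, the expected excess risk over $\theta^\star$ is $O(\sqrt{p\log(3\kappa N)/N})$.

On $(0,1)$, the function $u\mapsto\mathbb E|u-\Pi_A(a+\sigma\gamma)|$ has derivative $2\,\mathbb P(\sigma\gamma\le u-a)-1$. This has the sign of $u-a$, and modulus at least $c|u-a|$ with $c=\mathbb P(\sigma_1|\gamma|\le1)$. The expected excess risk is therefore at least $\frac c2\,\mathrm{err}$. ∎

### B. Discussion

In the Cournot experiment of [1], the noise level is proportional to the norm of the equilibrium. Treat each firm–market link as a player and rescale its capacity to one. If the game is strongly monotone and the noise level stays within known positive bounds, the data fall under Theorem 3(b). Algorithm 1, with $\delta\to0$ slowly, is then consistent. Our lower bounds do not apply to that particular benchmark. The hard games are not Cournot games, and their noise levels differ between players.

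Parts (b) and (c) of Corollary 2 show that the difficulty comes from not knowing the noise. Passing from (b) to (c) only allows some records to be more accurate, yet the cost rises from nearly polynomial to $\exp(\Omega(\kappa^{2/3}))$. Without the projection, all three models would have bounded $V$.

Rounding has a similar effect. Suppose that Gaussian noise of known level is followed by rounding to a finite grid. Then $a\mapsto\mathbb Eh$ is bounded and analytic on $\mathbb R^k$, so it cannot equal $a$ on $A$, and Theorem 2 applies. For a fine grid, this obstruction appears only at large $\kappa$.

## V. Concluding Remarks

For strongly monotone games that are linear in the parameter and observed through player-wise independent noise, black-box learning is efficient exactly when a single record can be debiased at polynomial cost. In particular, no loss function optimized through feature or best-response queries can be efficient and accurate on all such games under projected Gaussian noise of unknown, varying level. Our lower bounds are worst-case and use many players with non-quadratic features. It remains open whether the same criterion governs quadratic games, and what replaces it when the noise couples the players, as projection onto shared constraints does.

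## Appendix

### A. Two Priors with Similar Records

A *prior* $\pi$ is a finitely supported probability law on $\mathcal N$. Fix one coordinate of $\mathbb R^k$. Let $m(\pi)$ be the mean of that coordinate of $a$ under $\pi$, and let $Q_\pi$ be the corresponding mixture of the laws $Q$.

For two laws with densities $q,q'$, put $\Delta=\int(q-q')^2/(q+q')$. This divergence is jointly convex. It dominates $H^2=\int(\sqrt q-\sqrt{q'})^2$, which is subadditive over products, and total variation is at most $H$. The next lemma is a form of the duality in [11]–[13].

**Lemma 1.** Let $\beta,v>0$. Suppose that no $h:\mathcal Y\to\mathbb R$ estimates the chosen coordinate with bias at most $\beta$ and variance at most $v$ on all of $\mathcal N$. Then there are priors with
$$m(\pi_1)-m(\pi_0)=\beta,\qquad\Delta(Q_{\pi_0},Q_{\pi_1})\le2\beta^2/v .$$

*Proof.* Put $\lambda=\beta/(2v)$. For $h$ in the ball of radius $1/(2\lambda)$ in $L^\infty$ of the dominating measure, define
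$$\Psi(h;\pi,\pi')=\big(\mathbb E_{Q_\pi}h-m(\pi)\big)-\big(\mathbb E_{Q_{\pi'}}h-m(\pi')\big)+\lambda\big(\mathbb E_{Q_\pi}h^2+\mathbb E_{Q_{\pi'}}h^2\big).$$
The ball is weak\* compact and convex. The function $\Psi$ is affine in $(\pi,\pi')$. It is convex and weak\* lower semicontinuous in $h$, because $\mathbb Eh^2=\sup_{g\in L^\infty}\mathbb E(2gh-g^2)$. Under these conditions, Fan's theorem [22] gives $\min_h\sup_{\pi,\pi'}\Psi=\sup_{\pi,\pi'}\min_h\Psi$.

Suppose that this value is at most $\beta$, and let $h$ attain it. Taking $\pi=\pi'$ to be a point mass gives $\mathbb E_Qh^2\le v$. Taking two point masses shows that any two biases of $h$ differ by at most $\beta$. After subtracting a constant, $h$ contradicts the hypothesis. So the value exceeds $\beta$.

For fixed priors, the pointwise minimizer is $h=(q'-q)/(2\lambda(q+q'))$, which lies in the ball. Hence $\min_h\Psi=D-\Delta/(4\lambda)$, where $D=m(\pi')-m(\pi)$. Some pair therefore has $D>\beta$ and $\Delta\le4\lambda D$. Take $\pi_0=\pi$ and $\pi_1=(1-\beta/D)\pi+(\beta/D)\pi'$. By convexity, their divergence is at most $4\lambda\beta=2\beta^2/v$. ∎

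### B. A Strongly Convex Game That Performs a Lookup

Let $P=nM$, and split the players into $n$ groups of size $M$. Let $\bar x_t$ be the average of the chosen coordinate over group $t$. Fix numbers $m_0$ and $m_1=m_0+\delta$ with $\delta\in(0,1]$. For a key $b\in\{0,1\}^n$, call $x$ *$b$-typical* if $|\bar x_t-m_{b_t}|\le\delta/4$ for all $t$.

**Lemma 2.** Let $Z(b,s)\in\mathcal X$ be any table indexed by keys and signals. There are features with $p=n+1$, and parameters $\theta^b$, such that:

1. Each $\theta^b$ satisfies Assumption 1 with $\kappa=640\,n^{3/2}/\delta$.
2. If $Z(b,s)$ is $b$-typical, it is the equilibrium for $\theta^b$ and $s$.
3. The answer to a query depends on the table only through the entries of at most two keys. These keys are determined by the query alone.

*Proof.* Let $\rho$ equal $0$ below $m_0+\delta/4$, equal $1$ above $m_1-\delta/4$, and have slope $2/\delta$ in between. Let $R$ be an antiderivative of $\rho$. Put
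$$w_t=\rho(\bar x_t),\qquad\chi(w)=\prod_t\cos^2(\pi w_t),\qquad T(x,s)=\chi(w)\,Z(\lfloor w\rceil,s),$$
where $\lfloor w\rceil$ rounds each coordinate, with ties rounded down. Since $0\in A$, we have $T\in\mathcal X$. With $\Lambda=80n/\delta$, define
$$f_b(x,s)=\tfrac12\|x-T(x,s)\|^2+\Lambda M\sum_t\big(R(\bar x_t)-b_t\bar x_t\big).$$
Give every player the utility $-f_b/(4\Lambda\sqrt n)$. This is linear in $\theta^b=(1,b/\sqrt n)/\sqrt2$, with features that do not depend on $b$, and $\|\theta^b\|\le1$.

The function $\cos^2(\pi\,\cdot)$ vanishes at $\frac12$ and has zero derivative at $0,\frac12,1$. Hence $T$ and $f_b$ are continuously differentiable in $x$.

*Convexity.* Let $x$ move along a segment in $\mathcal X$ with velocity $e$, and let dots denote derivatives along it. The segment splits into finitely many pieces on which $w$ is affine and $\lfloor w\rceil$ is constant.

We have $\chi(w)=\mathbb E\cos(\omega^\top w)$, where the $\omega_t$ are independent and equal $0,2\pi,-2\pi$ with probabilities $\frac12,\frac14,\frac14$. So on each piece, both $\dot\chi^2$ and $|\ddot\chi|$ are at most $2\pi^2\|\dot w\|^2$. Since $\|Z\|^2\le P$ and $\|x-T\|^2\le P$, both $\|\dot T\|^2$ and $|(x-T)^\top\ddot T|$ are at most $2\pi^2P\|\dot w\|^2$. Also, $\rho'(\bar x_t)\bar e_t^2=\frac\delta2\dot w_t^2$. Using $\|e-\dot T\|^2\ge\frac12\|e\|^2-\|\dot T\|^2$, we obtain
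$$\ddot f_b=\|e-\dot T\|^2-(x-T)^\top\ddot T+\tfrac{\Lambda M\delta}2\|\dot w\|^2\ \ge\ \tfrac12\|e\|^2+(40-4\pi^2)P\|\dot w\|^2\ \ge\ \tfrac12\|e\|^2 .$$
As $\dot f_b$ is continuous, $f_b$ is $\frac12$-strongly convex. The game is therefore strongly monotone with modulus $1/(8\Lambda\sqrt n)=1/\kappa$.

*Feature bound.* Let player $i$ belong to group $t$. Since $|\partial_t\chi|\le\pi$, the part of $\nabla_{x_i}f_b$ that does not involve $b$ has norm at most
$$1+\tfrac2{\delta M}\,\pi P+\Lambda\le2\Lambda .$$
The remaining part is $-\Lambda b_t$ times a unit vector. Thus $\|\Phi_i\|^2\le2(4\Lambda^2+n\Lambda^2)/(16n\Lambda^2)\le1$, which completes the proof of 1.

*Equilibrium.* If $x=Z(b,s)$ is $b$-typical, then $w=b$ and $T=x$. So $\nabla f_b(x,s)=0$, which proves 2.

*Queries.* Values and gradients at $x$ involve only the key $\lfloor w\rceil$. A single player can change only one coordinate of $w$, so a best response involves at most two keys. ∎

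### C. Proof of Theorem 1

*Part (i).* Put $\delta=\varepsilon/(36\kappa)$ and $v=NP\varepsilon^2/(144\kappa^2)$. The hypothesis gives $v>V(\delta)$, so some $h$ has bias at most $\delta$ and variance at most $v$. With $\psi(y,u)=h(y)$, each term in Proposition 1 is at most $\varepsilon/3$. The $N+1$ forecasts use $N^2$ queries each.

*Part (ii), first bound.* Fix $a^0,a^1\in A$ at distance one, and an admissible law for each. Let $s$ be uniform on $S=\lfloor\kappa^2/4\rfloor\ge\kappa^2/8$ values, and let $b\in\{0,1\}^S$ be uniform. Take
$$U_i=-\tfrac1\kappa\big(\tfrac12\|x_i-a^0\|^2-b_s(a^1-a^0)^\top x_i\big),\qquad\theta=(1,b/\sqrt S)/\sqrt2 .$$
Then $p=S+1\le\kappa^2$, $\|\Phi_i\|^2\le2(1+S)/\kappa^2\le1$, and $z_i(s)=a^{b_s}$. If $N<\kappa^2/16$, then $s^0$ is absent from the data with probability at least $\frac12$. The average error is then at least $\frac12\cdot\frac14>\frac1{12}$.

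*Part (ii), second bound.* Put $v=10^4\bar\delta^2NP$ and suppose that $v<V(\bar\delta)$. Then $\bar\delta<1$, because $h=0$ shows that $V(1)=0$. In particular, $n+1\le\kappa^2$. Set
$$\delta=\bar\delta/(2\sqrt k)=640\,n^{3/2}/\kappa .$$

*Step 1: priors.* Some coordinate has no estimator with bias at most $2\delta$ and variance at most $v/k$. Otherwise, stacking these estimators would give $V(\bar\delta)\le v$. Lemma 1 yields priors with gap $2\delta$ and divergence at most $8k\delta^2/v$.

Let $\pi_*$ be the uniform prior on the two fixed pairs with actions $a^0,a^1$. Replace each of the two priors by its average with $\pi_*$. The new priors $\pi_0,\pi_1$ have means $m_0,m_1$ and satisfy
$$m_1-m_0=\delta,\qquad\Delta(Q_{\pi_0},Q_{\pi_1})\le\frac{\bar\delta^2}v=\frac{10^{-4}}{NP}. \tag{4}$$
Each gives mass at least $\frac14$ to $a^0$ and to $a^1$. So under either prior,
$$\mathbb E\|a-u\|^2\ge\tfrac18\quad\text{for every fixed }u. \tag{5}$$

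*Step 2: a random instance.* For a key $b$, let $\mathcal D_b$ be the law of an array $(a_i,Q_i)_{i\le P}$ of independent pairs, drawn from $\pi_{b_t}$ in group $t$. We have $M\delta^2\ge\kappa^2\delta^2/n=640^2n^2$. By Hoeffding's inequality, the actions fail to be $b$-typical with probability at most
$$2n\,e^{-M\delta^2/8}\le\frac1{100(N+1)}. \tag{6}$$

Let the signal be uniform on $100(N+1)^2$ values. Independently for every key $b'$ and signal $s$, draw an array from $\mathcal D_{b'}$ conditioned on being $b'$-typical. Let $Z(b',s)$ be its actions, and use the features of Lemma 2.

Draw the true key $b$ uniformly. Set $\theta^\star=\theta^b$, and read the laws $Q_i(s)$ from the array at $(b,s)$. By Lemma 2, every realization is an instance, with $z(s)=Z(b,s)$.

*Step 3: three experiments.* Say that the learner *hits* if one of its queries involves the key $b$. Define its *score* to be $\|x-z(s^0)\|^2/P$ if it does not hit, and $0$ otherwise. The score lies in $[0,1]$. In the real experiment, its mean is at most the average error.

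In the second experiment, the data and the target $z(s^0)$ are unchanged. Queries, however, are answered from a table $Z'$ in which all entries of key $b$ have been redrawn independently. The two runs agree until the first hit, so the score is the same. Moreover, $Z'$ is independent of the key, signals, records and target, taken jointly.

In the third experiment, we also redraw the records and the target. All $NP$ records are i.i.d. from $Q_{\pi_0}$, and the target is drawn independently from $\mathcal D_b$. This changes the joint law by at most $3/100$ in total variation:

- The signals $s^0,\dots,s^N$ are distinct except with probability $1/100$. When they are distinct, their $N+1$ arrays are independent given $b$.
- By (6), dropping the conditioning on these arrays costs at most $1/100$.
- Given $b$, the records are then independent with laws $Q_{\pi_{b_t}}$. By (4), replacing them costs at most $\sqrt{NP\Delta}\le1/100$.

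In the third experiment, everything the learner sees is independent of the key and the target. So it hits with probability at most $2\cdot(2^n/200)\cdot2^{-n}=1/100$. By (5), its mean loss is at least $\frac18$.

The average error in the real experiment is therefore at least $\frac18-\frac4{100}>\frac1{12}$. Some instance has error above $\frac1{12}$, which is a contradiction. ∎

### D. Proof of Theorem 2

Some coordinate of $a$, viewed as a function on $\mathcal N$, lies outside the span of the finitely many functions $(a,Q)\mapsto Q(\{y\})$. Hence some finitely supported signed measure on $\mathcal N$ annihilates these functions but not that coordinate. Its total mass is zero, because the functions sum to one.

Its normalized positive and negative parts are priors with the same record law and different means. Label them $\tilde\pi_0,\tilde\pi_1$ so that the gap is $2\delta>0$. Average each with $\pi_*$ as above to obtain $\pi_0,\pi_1$. These priors do not depend on $n$. Put $\kappa=640n^{3/2}/\delta$ and $P=n\lceil\kappa^2\rceil$.

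Encode an array by the binary indices of its atoms. Let $Z(b',s)$ be the actions obtained by decrypting $s$ with the key $b'$, or a fixed profile if the result is not a valid array. The features of Lemma 2 are then computable by polynomial-size circuits.

For the key $b$, let the signal be an encryption of an array drawn from $\mathcal D_b$, conditioned on typicality and on correct decryption. Read the noise laws from the decrypted array. This is an instance, and the conditioning has a negligible effect on its law.

Suppose that, for infinitely many $n$, a polynomial-size learner has error at most $1/12$ for every key. We build a distinguisher.

*Training data.* For each player, draw $\hat x_i$ from $Q_{\pi_0}=Q_{\pi_1}$. Given $\hat x_i$, draw atom indices $\iota_i^0$ and $\iota_i^1$ from the posteriors under $\pi_0$ and $\pi_1$. Request an encryption of the array whose entries in group $t$ are
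$$\iota_i^{b_t}=\iota_i^0\oplus b_t(\iota_i^0\oplus\iota_i^1).$$
This is an affine function of $b$. With the real oracle, the signal and the records have the correct joint law, up to negligible error.

*Test signal.* Mark each player independently with probability $\frac12$. For marked players, draw $\iota_i^0=\iota_i^1$ from $\pi_*$. For the others, draw $\iota^0_i$ from $\tilde\pi_0$ and $\iota_i^1$ from $\tilde\pi_1$. Request the encryption as before.

Run the learner. The distinguisher knows the actions $a_i$ of the marked players, and it accepts with probability $\frac1P\sum_{i\text{ marked}}\|x_i-a_i\|^2$. All sampling involves fixed finite laws, so circuits implement it with negligible error.

With the real oracle, the acceptance probability is at most $\frac1{12}+o(1)$. With encryptions of zeros, the output is independent of the marks and the marked actions, so it is at least $\frac18-o(1)$. This contradicts Assumption 3. ∎

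### E. Proof of Theorem 3

Below, $c,C>0$ depend only on $A$ and $\Sigma$, and $\phi_\sigma$ is the density of a centered Gaussian with variance $\sigma^2$.

*Common construction.* Translate $A$ so that its interior contains a cube $(-r,r)^k$. A record lies in this cube exactly when $a+\sigma\gamma$ does, and the two then coincide.

Let $L_j$ be the orthonormal Legendre polynomials on $[-r,r]$. For all real $y$ they satisfy $|L_j(y)|\le C\sqrt{j+1}\,\max(1,2|y|/r)^j$. Given linear functionals $\mathcal L_\nu$ for $\nu\in\{0,1\}$, and a large degree $m$, put
$$K_\nu(y)=\mathbf 1\{|y|<r\}\sum_{j\le m}\mathcal L_\nu(L_j)\,L_j(y).$$
Then $\int K_\nu q=\mathcal L_\nu(q)$ for every polynomial $q$ of degree at most $m$.

From $K_\nu$ we build scalar functions $h_\nu$, supported in $(-r,r)$, whose mean is close to $a^\nu$ for $|a|\le1$. The debiaser $h$ has $l$-th coordinate $h_1(y_l)\prod_{l'\ne l}h_0(y_{l'})$. Its mean factorizes, because the coordinates of $\gamma$ are independent.

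*Part (a).* Let $\mathcal L_\nu(q)=\int_{\mathbb R}y^\nu q(y)\phi_\sigma(y)\,dy$ and $h_\nu=K_\nu/\phi_\sigma$. Gaussian moment bounds give $\|K_\nu\|_\infty,\|h_\nu\|_\infty\le C^mm^{m/2}$.

For complex $a$ with $|a|\le2$, put $E_a(y)=e^{ay/\sigma^2}$. Then
$$\int h_\nu(y)\phi_\sigma(y-a)\,dy-a^\nu=e^{-a^2/2\sigma^2}\Big(\int K_\nu E_a-\mathcal L_\nu(E_a)\Big).$$
In the bracket, we may replace $E_a$ by its Taylor remainder after degree $m$. That remainder is at most $C^m|y|^{m+1}e^{C|y|}/(m+1)!$. Both terms are then at most $C^mm^{-m/2}$.

Thus the mean map $\Gamma(a)=\mathbb Eh$ extends holomorphically to $\mathbb C^k$, and
$$\|\Gamma(a)-a\|\le C^mm^{-m/2}\ \text{ for }\max_l|a_l|\le2,\qquad\sup_y\|h(y)\|^2\le C^mm^{km}. \tag{7}$$
The least $m$ that makes the first bound at most $\delta$ satisfies $\frac m2\log m=(1+o(1))\log(1/\delta)$. This proves (a).

*Part (b), upper bound.* Let $\varrho=\sigma_0\sqrt m/4$, $\mathcal L_\nu(q)=\int_{-\varrho}^\varrho y^\nu q(y)\,dy$ and $h_\nu=K_\nu$. Then $\|K_\nu\|_\infty\le m^C(2\varrho/r)^m$.

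The density $f=\phi_\sigma(\cdot-a)$ is entire, and $|f|\le Ce^{m/2}$ on the complex disc of radius $4\varrho$. By Cauchy's estimates, its Taylor remainder after degree $m$ is at most $Ce^{m/2}(|y|/4\varrho)^m$ for $|y|\le\varrho$. Therefore
$$\Big|\int K_\nu f-a^\nu\Big|\le m^C\Big(\frac{\sqrt e}2\Big)^m+m^C\Big(\frac{\sqrt e}4\Big)^m+\int_{|y|>\varrho}|y|^\nu f\ \le\ Ce^{-cm},$$
uniformly over $|a|\le1$ and $\sigma\in\Sigma$. The variance of $h$ is at most $(Cm)^{km}$. Taking $m=O(\log(1/\delta))$ gives the bound.

*Part (b), lower bound.* Let $A=[0,1]$. Let $h$ have bias at most $\delta\le1$ and variance at most $v$, and put $W=1+\sqrt v$. For $a=0$ and $\sigma=\sigma_1$, the law of the record has atoms at $0$ and $1$, and a density bounded below on $(0,1)$. Under this law $\mathbb E|h|\le W$, so
$$|h(0)|+|h(1)|+\int_0^1|h|\le CW .$$

With $t=\sigma^{-2}$, define
$$G(t)=\frac{\mathbb E_{1,\sigma}h-\mathbb E_{0,\sigma}h}{\sqrt t}=\frac1{\sqrt{2\pi}}\int_0^1\big[h(1-y)-h(y)+h(1)-h(0)\big]e^{-ty^2/2}\,dy .$$
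Every derivative of $G$ is at most $CW$ in modulus for $t>0$. On the interval $I=[\sigma_1^{-2},\sigma_0^{-2}]$, the bias bound gives $|G(t)-t^{-1/2}|\le2\sigma_1\delta$.

Take $m$-th finite differences across $I$, with step $|I|/m$. On $I$, the $m$-th derivative of $t^{-1/2}$ has modulus at least $\frac12(m-1)!\,\sigma_0^{2m+1}$. By the mean value theorem for finite differences, the difference of $t^{-1/2}$ has modulus at least $c^m$ for some $c\in(0,1)$. The difference of $G$ is at most $CW(|I|/m)^m$. Hence
$$c^m\le CW(|I|/m)^m+C2^m\delta .$$
Take $m=\lfloor c'\log(1/\delta)\rfloor$ with $c'>0$ small, so that the last term is at most $c^m/2$. Then $\log W\ge m\log m-O(m)$, which proves the claim.

*Part (c).* Let $h$ have bias at most $\delta$ and finite variance, so that it is integrable on $(0,1)$. Letting $\sigma\to0$ at its Lebesgue points gives $|h(a)-a|\le\delta$ almost everywhere. At $a=0$ the record equals $0$ with probability $\frac12$, so letting $\sigma\to0$ gives $|h(0)|\le3\delta$. Likewise, $|h(1)-1|\le3\delta$.

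The bias at $a=0$ and $\sigma=\sigma_1$ is therefore at least $\mathbb E\,\Pi_A(\sigma_1\gamma)-3\delta$. Since it is at most $\delta$, the claim follows. ∎

### F. Proof of Corollary 2

*Part (a).* By (7) and Cauchy's estimates, $\|D\Gamma-I\|$ and $\|D^2\Gamma\|$ are at most $C^mm^{-m/2}$ on $A$. Choose the least large $m$ that makes this at most $1/(4\kappa)$, and put
$$\psi(y,u)=u+D\Gamma(u)^{-1}\big(h(y)-\Gamma(u)\big).$$
Since $\|D\Gamma(u)^{-1}\|\le2$,
$$\|\mathbb E\psi(\cdot,u)-a\|\le2\,\|\Gamma(a)-\Gamma(u)-D\Gamma(u)(a-u)\|\le\frac{\|a-u\|^2}{4\kappa}.$$
By (7), the variance is at most $C\kappa^{2k+o(1)}$. Apply Proposition 1 with $\delta=0$.

*Part (b).* The upper bound follows from Theorems 1(i) and 3(b). For the lower bound, let $n=\lceil\log^2\kappa\rceil$, and let $P$ be the least multiple of $n$ with $P\ge\kappa^2$. For large $\kappa$ we have $P\le2\kappa^2$, $\bar\delta<1$ and $\log(1/\bar\delta)\sim\log\kappa$. Theorems 1(ii) and 3(b) give
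$$B(\kappa)\ge\min\Big\{\frac{2^n}{200},\ \frac{V(\bar\delta)}{10^4P}\Big\}\ge\kappa^{\Omega(\log\log\kappa)} .$$

*Part (c).* Let $n=\lfloor c\kappa^{2/3}\rfloor$ and choose $P$ as in (b). For small $c$, Theorem 3(c) gives $V(\bar\delta)=\infty$. Theorem 1(ii) then forces $B(\kappa)>2^n/200$. ∎
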